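# Adaptive test on components of density mixtures in $\mathbb L_r$ norms: eight zones and the cost of adaptation

Claude

*Autonomous unpublished manuscript*

**Summary:** Two independent samples of size $n$ come from mixtures of $M$ bounded densities on $\mathbb R^d$, with the same known and well-conditioned varying mixing-weights. Autin and Pouet found the adaptive rate for testing equality of the components when $d=1$, the distance is $\mathbb L_2$ and the differences lie in $\mathcal B^s_{2,\infty}$ with $s>1/4$. We determine the minimax and adaptive rates, up to constants, for every $\mathbb L_r$ distance and every Besov ball $\mathcal B^s_{\pi,\infty}$, with $1\le r,\pi\le\infty$ and $s>0$. At most six critical values of $s$ are left out for each $(d,\pi,r)$. There are eight zones, and a single test is rate optimal on every compact interval of smoothness lying within a zone. Adaptation costs an explicit power of $\ln\ln n$ in four zones and nothing in the other four.

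**Key words:** Adaptation, Besov spaces, minimax testing, mixture models, two-sample problem, unbounded support.

*Mathematics Subject Classification:* 62G10, 62G20, 62C20.

## 1 Introduction

In a mixture with varying mixing-weights, each observation belongs to one of $M$ subpopulations with known probabilities, but its label is missing. Given two such samples, we ask how far apart their components must be for a test to notice the difference.

For $M=1$, Butucea and Tribouley [4] obtained the $\mathbb L_2$ rate $n^{-2s/(4s+1)}$ and built an adaptive test. Autin and Pouet [2], whose work is our starting point, treated every fixed $M$. They assume that the components are bounded densities on $\mathbb R$ whose differences lie in $\mathcal B^s_{2,\infty}$, with $s$ unknown in an interval $[s_\star,s^\star]$ and $s_\star>1/4$. They prove that the adaptive $\mathbb L_2$ rate is $(n/\sqrt{\ln\ln n})^{-2s/(4s+1)}$. The loss is the one discovered by Spokoiny [17] in Gaussian white noise.

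Later results for $M=1$ concern the same power of $n$. Kim, Balakrishnan and Wasserman [13] and Schrab et al. [16] attain it in $\mathbb L_2$ and in any dimension, up to a power of $\ln\ln n$. Kim [12] finds the exact iterated logarithm for the $\mathbb L_1$ distance between Hölder densities on a cube. Other powers of $n$ are known in related problems. Lepski and Spokoiny [14] and Ingster and Suslina [11] study general pairs of norms in white noise. On $\mathbb R^d$, Goldenshluger and Lepski [9] find four zones for density estimation, and Chhor and Carpentier [6] find local rates for goodness-of-fit to a known Hölder density when $1\le r\le2$.

We keep the model of [2], in which nothing is assumed on the tails and only the differences are smooth. We solve the testing problem for all $d$, $\pi$, $r$ and all non-critical $s>0$. The rates are listed in Definition 2.1. The case $d=1$, $\pi=r=2$ gives the theorem of [2], with unspecified constants, for every $s_\star>0$. The powers of $n$ in Zones 1, 3 and 5 are those of white noise, and the one in Zone 2 occurs in estimation [9]. To our knowledge, the full classification is new even for $M=1$, as are the rates in Zones 6, 7 and 8. Here are two consequences for $d=1$.

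- Keep the class $\mathcal B^s_{2,\infty}$, $s>1/4$, of [2], but use the $\mathbb L_r$ distance with $1<r\le3/2$. The rate is $n^{-3s(1-1/r)/(2s+1)}$, and **adaptation causes no loss**.
- Keep the $\mathbb L_2$ distance, but take differences in $\mathcal B^s_{\infty,\infty}$ with $1/2<s<5/4$. The rate is $n^{-3s/(4s+4)}$, which is slower than $n^{-2s/(4s+1)}$. Again adaptation causes no loss.

The loss disappears because of a maximal inequality: the centered chi-square statistics of all dyadic partitions are simultaneously of order $\sqrt n$ under the null hypothesis.

Section 2 describes the problem and the zones, and Section 3 constructs the test. Section 4 proves the upper bound (Theorem 1) and the lower bound (Theorem 2). The technical lemmas are in Section 5.

## 2 Set-up and testing problem

We observe independent random vectors $Y_1,\dots,Y_n,Z_1,\dots,Z_n$ in $\mathbb R^d$. The densities of $Y_i$ and $Z_i$ are
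$$f_i=\sum_{l=1}^M\omega_l(i)p_l,\qquad g_i=\sum_{l=1}^M\omega_l(i)q_l .$$
The number $M\ge1$ is fixed, and the probability vectors $\omega(i)\in\mathbb R^M$ are known. The components $\vec p=(p_l)$ and $\vec q=(q_l)$ always belong to $\mathcal D(R)$, the set of densities whose $\mathbb L_2$ and $\mathbb L_\infty$ norms are at most $R$.

Fix a compactly supported orthonormal scaling function $\phi$, either continuous or Haar, with mother wavelet $\psi$. Any Daubechies basis will do. Let $E_j$ be the projection on the level-$j$ approximation space of the tensor-product basis of $\mathbb L_2(\mathbb R^d)$. For $s>0$ and $1\le\pi\le\infty$, put
$$\mathcal B^s_{\pi,\infty}(R)=\Big\{h\in\mathbb L_\pi:\ \sup_{j\ge0}2^{js}\|h-E_jh\|_\pi\le R\Big\}.$$
For $d=1$ and $\pi=2$ this is the ball used in [2].

Write $\sigma=s/d$, $\beta=1/\pi$ and
$$\theta_1=\frac{\beta}{2\sigma+1},\quad\theta_2=\frac{2\sigma+\beta}{4\sigma+1},\quad\theta_3=\frac{\sigma+\beta}{2\sigma+1},\quad\theta_4=\frac{8\sigma+4\beta-1}{3(4\sigma+1)},\quad\theta_5=\frac{3\sigma+\beta}{4\sigma+1}.$$
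All five numbers are smaller than 1, and
$$\theta_1<\theta_2,\qquad\theta_4<\theta_5,\qquad\theta_2<\theta_4\iff\sigma>\tfrac{1-\beta}2,\qquad\theta_3<\theta_4\iff\sigma>\tfrac14.\tag{2.1}$$

**Definition 2.1** [Zones and rates]. *For $1\le r\le\infty$, $\tau\ge1$ and $\nu=n/\sqrt\tau$, define $\rho_n(s,\tau)$ as follows.*

| Zone | Conditions | $\rho_n(s,\tau)$ |
|---|---|---|
| 1 | $\sigma>\beta$, and either $\frac1r<\theta_1$ or $r=\infty$ | $(\ln n/n)^{\frac{\sigma-\beta+1/r}{2\sigma+1-2\beta}}$ |
| 2 | $\frac\beta2<\sigma\le\beta$, $\ \frac1r<\theta_1$ | $(\ln n/n)^{\frac{\sigma}{\beta r}}$ |
| 3 | $\sigma>\frac\beta2$, $\ \theta_1<\frac1r<\theta_2$ | $n^{-\frac{2\sigma-\beta+1/r}{2(2\sigma+1-\beta)}}\,\tau^{\frac{(2\sigma+1)/r-\beta}{2(2\sigma+1-\beta)}}$ |
| 4 | $\sigma<\frac\beta2$, $\ \frac1r<\theta_2$ | $\nu^{-\frac{2\sigma}{(2\sigma+\beta)r}}$ |
| 5 | $\sigma>\frac14$ and $\theta_2<\frac1r\le\theta_4$; or $\pi=r=2$ | $\nu^{-\frac{2\sigma}{4\sigma+1}}$ |
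| 6 | $\sigma<\frac{1-\beta}2$, $\ \frac1r>\theta_2$ | $\nu^{-\frac{2\sigma(1-1/r)}{2\sigma+1-\beta}}$ |
| 7 | $\frac{1-\beta}2<\sigma<\frac14$, $\ \theta_2<\frac1r<\theta_3$ | $n^{-\frac14+\frac{(1-4\sigma)(2/r-1)}{4(2\beta-1)}}$ |
| 8 | $\sigma>\frac{1-\beta}2$, $\ \frac1r>\max(\theta_3,\theta_4)$ | $n^{-\frac{3\sigma(1-1/r)}{2(\sigma+1-\beta)}}$ |

We shall show that $\tau=1$ gives the minimax rate and $\tau=\ln\ln n$ gives the adaptive rate. The rate equals 1 when $r=1$, and when $r=\infty$ and $\sigma\le\beta$.

**Remark 2.1.** By (2.1) the zones are disjoint, and a point outside them satisfies $\sigma\in\{\frac\beta2,\frac{1-\beta}2,\frac14\}$ or $\frac1r\in\{\theta_1,\theta_2,\theta_3\}$. Each of the last three equations has at most one solution $\sigma$, unless $\pi=r=2$ or $\pi=r=\infty$. These two cases are covered for every $s$. So at most six values of $s$ lie outside the zones for given $(d,\pi,r)$. We do not treat these critical values.

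**Definition 2.2.** *Let $0<s_\star\le s^\star<\infty$ be such that all $s\in[s_\star,s^\star]$ lie in the same zone. The null hypothesis is $\Theta_0(R)=\{(\vec p,\vec q):\vec p=\vec q\}$. The alternative is*
$$\Theta_1^\star(R,C,\tau)=\bigcup_{s\in[s_\star,s^\star]}\Big\{(\vec p,\vec q):\ p_l-q_l\in\mathcal B^s_{\pi,\infty}(R)\ \ \forall l,\quad\max_l\|p_l-q_l\|_r\ge C\rho_n(s,\tau)\Big\}.$$
*The risk of a possibly randomized test $\Delta$ is*
$$\mathcal R_n(\Delta,C,\tau)=\sup_{\Theta_0(R)}\mathbb P_{\vec p,\vec q}(\Delta=1)+\sup_{\Theta_1^\star(R,C,\tau)}\mathbb P_{\vec p,\vec q}(\Delta=0).$$

## 3 The adaptive test $\Delta^\star_\gamma$

We make the same assumption on the weights as [2].

**Assumption 1.** *The smallest eigenvalue of $n^{-1}\sum_i\omega(i)\omega(i)^\top$ is at least a fixed $K>0$.*

We first extract identically distributed samples. Let $n_0=\lfloor Kn/(4M)\rfloor$. For each $u\le M$, Lemma 1 provides a probability vector $\bar\omega^{(u)}$ and $n_0$ disjoint groups of indices. In every group, $\bar\omega^{(u)}$ is a convex combination of the $\omega(i)$.

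Draw one index from each group with these convex coefficients and keep the corresponding $Y_i$. Do the same, independently, for the $Z_i$. This gives two independent i.i.d. samples of size $n_0$, with densities
$$F_u=\sum_l\bar\omega^{(u)}_lp_l,\qquad G_u=\sum_l\bar\omega^{(u)}_lq_l.$$
Lemma 1 also gives
$$\max_l\|p_l-q_l\|_r\le M(2/K)^{M/2}\max_u\|F_u-G_u\|_r.\tag{3.1}$$

Fix $u$ and put $N=n_0/2$. Draw independent Poisson variables $N_1,N_2$ with mean $N$. If either exceeds $n_0$, this $u$ causes no rejection. Otherwise keep the first $N_1$ points of the first sample, with sign $+1$, and the first $N_2$ points of the second, with sign $-1$.

Let $\mathcal Q_j$ be the family of dyadic cubes of side $2^{-j}$. For a cube $Q$, let $S_Q$ be the number of points in $Q$ and $U_Q$ the sum of their signs. Let $e_B(S)$ be the probability that the squared sum of $S$ independent fair signs is at least $B$. For $j\ge0$ and $B\in\{1,2,4,\dots\}$, define
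$$T_{j,B}=\sum_{Q\in\mathcal Q_j}\frac{U_Q^2-S_Q}{S_Q\vee B},\qquad T'_{j,B}=\sum_{Q\in\mathcal Q_j}\big(\mathbf 1_{\{U_Q^2\ge B\}}-e_B(S_Q)\big),\qquad T^\star=\max_{j\ge0}T_{j,1}.$$
Empty cubes contribute zero. For a statistic $T$, let $\hat p(T)$ be the proportion of all assignments of signs to the points for which $T$ is at least its observed value.

**Definition 3.1** [Adaptive test]. *Let $\gamma\in(0,1)$, $D_*\in[1,n^2]$ and $\Lambda(y)=2+|\ln y|$. Put*
$$\alpha_{j,B}=\frac{\gamma}{9M}\,\Lambda\Big(\frac{2^{jd}}{D_*}\Big)^{-2}\Lambda\Big(\frac{B}{1\vee n2^{-jd}}\Big)^{-2}.$$
*The test $\Delta_{\gamma,D_*}$ rejects if, for some $u$,*
$$\hat p(T^\star)\le\frac{\gamma}{9M}\qquad\text{or}\qquad\min\{\hat p(T_{j,B}),\hat p(T'_{j,B})\}\le\alpha_{j,B}\ \text{ for some }(j,B).$$
*The adaptive test is $\Delta^\star_\gamma=\Delta_{\gamma,n}$.*

The test $\Delta^\star_\gamma$ uses none of $s_\star,s^\star,\pi,r,R$, nor the wavelet. Only finitely many pairs $(j,B)$ matter, since $\hat p\ge2^{-N_1-N_2}$.

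**Remark 3.1.** The statistic $T_{j,1}$ is that of Chan et al. [5], and $B$ plays a role similar to the flattening of Diakonikolas and Kane [7]. Counts of exceedances are standard against sparse alternatives [11]. Calibration by random signs, with weighted levels, follows Fromont, Laurent and Reynaud-Bouret [8]. The use of histograms at every smoothness goes back to Ingster; see [10] and [1].

## 4 Optimality of $\Delta^\star_\gamma$

In this section $n$ is large. The constants in $\lesssim$ and $\asymp$ may depend on $d,M,K,R,\pi,r,s_\star,s^\star$ and the wavelet. They depend on $\gamma$ only where we say so.

Both bounds are organized around a resolution $D_0$, a volume $V_0$ and a height $a_0$. In Zones 7 and 8 we always take $\tau=1$.

| Zone | $D_0$ | $V_0$ | $a_0$ |
|---|---|---|---|
| 1 | $(n/\ln n)^{1/(2\sigma+1-2\beta)}$ | $1/D_0$ | $D_0^{\beta-\sigma}$ |
| 2 | $n/\ln n$ | $D_0^{-\sigma/\beta}$ | $1$ |
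| 3 | $(n\tau^{-\beta})^{1/(2\sigma+1-\beta)}$ | $\sqrt{\tau/D_0}$ | $\sqrt{D_0/n}$ |
| 4 | $\nu^{2\beta/(2\sigma+\beta)}$ | $D_0^{-\sigma/\beta}$ | $1$ |
| 5 | $\nu^{2/(4\sigma+1)}$ | $1$ | $D_0^{-\sigma}$ |
| 6 | $\nu^{2(1-\beta)/(2\sigma+1-\beta)}$ | $\nu/\sqrt{D_0}$ | $1/V_0$ |
| 7 | $n$ | $n^{(1-4\sigma)/(4\beta-2)}$ | $n^{-1/4}V_0^{-1/2}$ |
| 8 | $n^{3(1-\beta)/(2\sigma+2-2\beta)}$ | $n^{3/2}/D_0$ | $1/V_0$ |

For $1\le\tau\le\ln\ln n$, substitution gives $1\le D_0\le n^2$ and
$$\rho_n=a_0V_0^{1/r},\qquad a_0V_0^\beta=D_0^{-\sigma},\qquad a_0\le\min(1,1/V_0),\qquad D_0V_0\ge1.\tag{4.1}$$
Moreover,
$$a_0^2=\frac{D_0\ln n}{n}\ \text{(Zones 1, 2)},\qquad a_0^2V_0=\frac{\sqrt{\tau D_0}}n\ \text{(Zones 3–7)},\qquad a_0^2V_0=\frac{D_0}{n^{3/2}}\ \text{(Zone 8)}.\tag{4.2}$$

**Theorem 1 (Upper bound).** *Consider the problem of Definition 2.2 under Assumption 1.*

*(i) In Zones 1–6 there is a constant $C$ such that, for all large $n$ and all $\gamma\in[1/\ln\ln n,1)$,*
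$$\mathcal R_n(\Delta^\star_\gamma,C,\ln\ln n)\le2\gamma.$$
*In particular, the risk tends to zero when $\gamma=1/\ln\ln n$.*

*(ii) In Zones 7 and 8, for each fixed $\gamma\in(0,1)$ there is a constant $C$ such that $\mathcal R_n(\Delta^\star_\gamma,C,1)\le2\gamma$ for all large $n$.*

*(iii) In Zones 3–6 with $s_\star=s^\star$, the conclusion of (ii) holds for $\Delta_{\gamma,D_0}$, where $D_0$ is computed with $\tau=1$.*

The proof rests on two propositions. The first controls the first-type error. The second describes the differences that the test can miss, with no smoothness assumption.

**Proposition 4.1.** *On $\Theta_0(R)$, the test $\Delta_{\gamma,D_*}$ rejects with probability at most $\gamma$.*

*Proof.* Extend the two i.i.d. samples indefinitely and remove the restriction $N_1,N_2\le n_0$. This can only increase the probability of rejection. We then observe independent Poisson processes with intensities $NF_u$ and $NG_u$; call this the *Poisson model*.

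If $F_u=G_u$, the signs are independent and fair given the locations. Hence $\mathbb P(\hat p(T)\le\alpha)\le\alpha$ for each statistic. For every $y>0$,
$$\sum_{k\in\mathbb Z}\Lambda(2^ky)^{-2}\le2\sum_{k\ge0}(2+k\ln2)^{-2}<2.$$
So the levels add up to at most $M(1+4+4)\gamma/(9M)=\gamma$. □

For $V>0$ we use the norm
$$\|h\|_{(V)}=\frac1V\sup_{|A|\le V}\int_A|h|.$$
It dominates the decreasing rearrangement of $|h|$ at $V$, and $\|h\|_{(V)}\le V^{-1/k}\|h\|_k$ for $1\le k\le\infty$.

Let $P_j$ denote averaging over the cubes of $\mathcal Q_j$, and let $j_0$ be the constant of Lemma 2. For $D\ge1$, put $j(D)=j_0+\lfloor d^{-1}\log_2D\rfloor$ and $\bar h_D=P_{j(D)}h$. For $0<D<1$, put $\bar h_D=0$. Finally, let
$$t(D)=\gamma^{-1}+\ln\Lambda(D/D_*)+(\ln n)\mathbf 1_{\{D<\ln n\}}.$$

**Proposition 4.2.** *Let $\gamma\ge1/\ln\ln n$ and suppose that $\mathbb P_{\vec p,\vec q}(\Delta_{\gamma,D_*}=0)>\gamma$. For every $u$ and all $D,V>0$, the function $h=F_u-G_u$ satisfies the following bounds, with $t=t(D)$.*

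*(a) $\|\bar h_D\|_\infty\lesssim\sqrt{D\ln n/n}$.*

*(b) $\|\bar h_D\|_2\lesssim(tD)^{1/4}n^{-1/2}$.*

*(c) For fixed $k\ge2$, if $D\ge(\ln n)^{2k}$, then $\|\bar h_D\|_{(V)}\lesssim\sqrt{D/n}\,\big[1+(t/(DV^2))^{1/(2k)}\big]$. The constant may depend on $k$.*

*(d) If $V\ge1$ and $DV\le n$, then $\|\bar h_D\|_{(V)}\lesssim\Lambda(V)(tD)^{1/4}n^{-1/2}V^{-3/4}$.*

*(e) If $DV\ge n$, then $\|\bar h_D\|_{(V)}\lesssim\gamma^{-1/4}n^{-3/4}(D/V)^{1/2}$.*

*Proof.* We may assume $D\ge1$. Put $j=j(D)$, so that $2^{jd}\asymp D$. Since $\mathbb P(N_1\vee N_2>n_0)\le2/N$, the test for index $u$ accepts with probability greater than $\gamma/2$ in the Poisson model. We work in that model.

For $Q\in\mathcal Q_j$, put
$$\lambda_Q=N\int_Q(F_u+G_u),\qquad\delta_Q=N\int_Qh,\qquad\mu=2RN2^{-jd}\asymp n/D.$$
Then $|\delta_Q|\le\lambda_Q\le\mu$ and $\sum_Q\lambda_Q=2N$. On $Q$ we have $\bar h_D=2R\delta_Q/\mu$.

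Apply Lemma 4 with $y=t_B:=\gamma^{-1}+\ln(1/\alpha_{j,B})$. With $W$ and $W'$ as in Lemma 3, we get
$$\mathbb ET_{j,B}\lesssim\sqrt{t_BW}+t_B,\qquad\mathbb ET'_{j,B}\lesssim\sqrt{t_BW'}+t_B.\tag{4.3}$$
Let $t_0=\gamma^{-1}+\ln\Lambda(D/D_*)\le t$. Then
$$t_B\lesssim t_0+\ln\Lambda\Big(\frac B{1\vee(n/D)}\Big),\qquad t_0\lesssim\sqrt{tD}.\tag{4.4}$$
The second bound holds because $t_0\lesssim D$ when $D\ge\ln n$, and $t_0^2\lesssim\ln n$ otherwise.

*Proof of (b).* Take $B\asymp1\vee(n/D)$. Lemma 3 gives $\mathbb ET_{j,B}\gtrsim n^2\|\bar h_D\|_2^2/(DB)$ and $W\lesssim n^2/(DB^2)$. By (4.3) and (4.4),
$$\|\bar h_D\|_2^2\lesssim\frac{\sqrt{t_0D}}n+\frac{t_0}n+\frac{t_0D}{n^2}\lesssim\frac{\sqrt{tD}}n+\frac{tD}{n^2}.$$
This proves (b) when $\sqrt{tD}\le n$. Otherwise use $\|\bar h_D\|_2^2\le2R$.

*Proof of (d) and (e).* Let $\mathcal A$ consist of the $\lceil2^{jd}V\rceil\lesssim DV$ cubes with the largest $|\delta_Q|$. The Cauchy–Schwarz inequality and Lemma 3 give
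$$\big(NV\|\bar h_D\|_{(V)}\big)^2\le\sum_{Q\in\mathcal A}(\lambda_Q+B)\sum_Q\frac{\delta_Q^2}{\lambda_Q+B}\lesssim(n+DVB)\,\mathbb ET_{j,B}.\tag{4.5}$$
For (d), take $B\asymp n/(DV)$. Then $W\lesssim DV$ and $t_B\lesssim t_0\Lambda(V)$. Hence $\mathbb ET_{j,B}\lesssim\Lambda(V)\sqrt{tDV}$, and (4.5) gives (d).

For (e), take $B=1$. By (4.5) it suffices to show that $\mathbb ET_{j,1}\lesssim\sqrt{N/\gamma}$. Suppose that $\mathbb ET_{j,1}\ge C\sqrt{N/\gamma}$ with $C$ large. By Lemma 3 and Chebyshev's inequality,
$$\mathbb P\big(T_{j,1}<\tfrac12\mathbb ET_{j,1}\big)+\mathbb P(N_1+N_2>4N)\le\frac{16\gamma}{C^2}+\frac{32}C\sqrt{\frac\gamma N}+\frac1{2N}\le\frac\gamma2.$$
Outside these two events, Lemma 5 gives $\hat p(T^\star)\lesssim\gamma^2/C^4$, so the test rejects. This is a contradiction.

*Proof of (a).* Suppose that $\delta_Q^2\ge C\mu\ln n$ for some $Q$, with $C$ large. Then $\mu\ge C\ln n$, so $D\lesssim n$. Choose $B$ with $4B\le\delta_Q^2<8B$. As $B\le\mu^2\lesssim n^2$, we have $\alpha_{j,B}\gtrsim(\ln n)^{-5}$.

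Lemma 3 gives $W'\le1/n$, and Chebyshev's inequality gives $\mathbb P(U_Q^2<B)\le\mu/B$. So, with probability $1-O(1/\ln n)$, both $U_Q^2\ge B$ and $\sum_{Q'}e_B(S_{Q'})\le\alpha_{j,B}$ hold. On this event a union bound gives $\hat p(T'_{j,B})\le\alpha_{j,B}$. This is a contradiction, since $\gamma\ge1/\ln\ln n$. Therefore $\max_Q\delta_Q^2\le C\mu\ln n$, which is (a).

*Proof of (c).* Put $z_Q=|\delta_Q|/\sqrt\mu$, so that $|\bar h_D|\asymp z_Q\sqrt{D/n}$ on $Q$. The cubes with $z_Q^2<32$ contribute $O(\sqrt{D/n})$ to $\|\bar h_D\|_{(V)}$.

If other cubes exist, then $\mu\ge32$ and $D\lesssim n$. By (a), each of them satisfies $4B\le\delta_Q^2<8B$ for a power of two $B\in[4\mu,\min(\mu^2,C\mu\ln n)]$. For such $B$ we have $t_B\lesssim\min(t\Lambda(B/\mu),\ln\ln n)$. Lemma 3 and (4.3) give
$$\sum_{z_Q^2\ge32}z_Q^k\lesssim\sum_B\Big(\frac B\mu\Big)^{k/2}\Big(\sqrt{t_BD}\,e^{-B/(8\mu)}+t_B\Big)\lesssim\sqrt{tD}+(\ln n)^k\lesssim\sqrt{tD}.$$
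The restriction of $\bar h_D$ to these cubes therefore has $\mathbb L_k$ norm $\lesssim\sqrt{D/n}\,(t/D)^{1/(2k)}$. Multiplying by $V^{-1/k}$ gives (c). □

*Proof of Theorem 1.* Take $\tau=\ln\ln n$ in case (i). In cases (ii) and (iii), take $\tau=1$ and let the constants depend on $\gamma$. Thus $\gamma^{-1}\lesssim\tau$ in all cases.

Suppose that all $p_l-q_l$ lie in $\mathcal B^s_{\pi,\infty}(R)$ and that the test accepts with probability greater than $\gamma$. Fix $u$ and put $h=F_u-G_u$, which lies in the same ball by convexity. By Proposition 4.1 and (3.1), it suffices to show that $\|h\|_r\lesssim\rho_n$. The strict inequalities between exponents used below hold uniformly on $[s_\star,s^\star]$, so the constants are uniform in $s$.

Put $H(V)=\|h\|_{(V)}$. For all $D>0$,
$$H(V)\le\min(R,2/V),\qquad H(V)\lesssim D^{-\sigma}V^{-\beta}+\|\bar h_D\|_{(V)}.\tag{4.6}$$
The second bound follows from Lemma 2 if $D\ge1$, and from the first bound if $D<1$.

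In Zones 1, 2 and 4 we have
$$\|h\|_\infty\lesssim a_0.\tag{4.7}$$
This is trivial when $a_0=1$. In Zone 1 it follows from Lemma 2 and (a) with $D=D_0$. This settles $r=\infty$. The case $r=1$ follows from $\|h\|_1\le2$. If $\pi=r=2$, Lemma 2 and (b) with $D=D_0$ give $\|h\|_2\lesssim D_0^{-\sigma}+(\tau D_0)^{1/4}n^{-1/2}\lesssim\rho_n$, because $t(D_0)\lesssim\tau$.

In the remaining cases we use $\|h\|_r\le\|H\|_{\mathbb L_r(0,\infty)}$ and write $V=xV_0$. A bound $H(xV_0)\lesssim a_0\Lambda(x)^2x^{-\theta}$ contributes $O(\rho_n)$ to this norm on $\{x\le1\}$ if $\theta<1/r$, and on $\{x\ge1\}$ if $\theta>1/r$.

*Zones 1 and 2.* For $x\le1$ use (4.7). For $x\ge1$ use (4.6) and (a) with $D=D_0x^{-2\theta_1}$. They give $H(xV_0)\lesssim a_0x^{-\theta_1}$.

*A bound common to Zones 3–7.* Here $D_0\ge n^c$ for some $c>0$. Also $\ln\Lambda(D_0/D_*)\lesssim\tau$: this is clear in case (i), and $D_0=D_*$ in the other two cases. Hence
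$$t(D)\lesssim\tau\Lambda(D/D_0)\qquad\text{for all }D>0.\tag{4.8}$$
Apply (4.6) and (b) with $D=D_0x^{2-4\theta_2}$. By (4.1) and (4.2),
$$H(xV_0)\lesssim a_0\Lambda(x)x^{-\theta_2}\qquad\text{for all }x>0.\tag{4.9}$$
This handles $x\ge1$ in Zones 3 and 4, and $x\le1$ in Zones 5, 6 and 7. We now treat the other range in each zone.

*Zone 3.* Choose $k\ge2$ with $\theta_1+1/k<1/r$. For $x\le1$, apply (4.6) and (c) with $D=D_0x^{-2\theta_1}\ge D_0$. Since $D_0V_0^2=\tau$, we get $H(xV_0)\lesssim a_0\Lambda(x)x^{-\theta_1-1/k}$.

*Zones 4 and 6.* The first bound in (4.6) gives $H(xV_0)\lesssim a_0$ in Zone 4 and $H(xV_0)\lesssim a_0/x$ in Zone 6.

*Zone 7.* For $x\ge1$ take $D=nx^{1-2\theta_3}$. Then $DV\ge n$, and (4.6) and (e) give $H(xV_0)\lesssim a_0x^{-\theta_3}$.

*A bound common to Zones 5 and 8.* For $V\ge1$, define $D'$ and $D''$ by
$$(D')^{-\sigma}V^{-\beta}=(\tau D')^{1/4}n^{-1/2}V^{-3/4},\qquad(D'')^{-\sigma}V^{-\beta}=\tau^{1/4}n^{-3/4}(D''/V)^{1/2}.$$
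The two right-hand sides increase with the resolution and agree at $n/V$. So $D'V\le n$ or $D''V\ge n$. Use (4.6) with (d) in the first case and with (e) in the second. This gives
$$H(V)\lesssim\Lambda(V)\Big(1+\frac{t(D')}\tau\Big)a_1V^{-\theta_5}+b(V),\qquad b(V)=\min\big(V_1^{\theta_3-1}V^{-\theta_3},V^{-1}\big),\tag{4.10}$$
where
$$D_1=\nu^{\frac2{4\sigma+1}},\qquad a_1=D_1^{-\sigma},\qquad D'=D_1V^{3-4\theta_5},\qquad V_1=(n^3/\tau)^{\frac{\sigma}{2(\sigma+1-\beta)}}.$$
Splitting the integral at $V_1$ shows that
$$\int_0^\infty\big(V^\theta b(V)\big)^r\,\frac{dV}V\lesssim V_1^{(\theta-1)r}\qquad\text{for }\theta_3<\theta<1.\tag{4.11}$$
Moreover $V_1^{\theta_4-1}=(n/\tau^{1/3})^{-2\sigma/(4\sigma+1)}\le a_1$, with equality if $\tau=1$.

*Zone 5.* Here $D_1=D_0$ and $a_1=\rho_n$. By (4.8), the first term of (4.10) is $\lesssim a_0\Lambda(V)^2V^{-\theta_5}$, and $\theta_5>1/r$. For the second term, note that $V^{1/r}\le V^{\theta_4}$ when $V\ge1$, and apply (4.11) with $\theta=\theta_4$.

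*Zone 8.* Here $V_1=V_0$ is a positive power of $n$. By (4.11) with $\theta=1/r$, the term $b$ contributes $O(\rho_n)$. So does the range $V\ge V_0$, by (4.6).

For the rest we use the crude bound $t(D)\lesssim(\ln n)\Lambda(D/D_1)$. The argument for (4.9) gives $H(V)\lesssim(\ln n)a_1\Lambda(V)V^{-\theta_2}$ for $V\le1$, and $\theta_2<1/r$. The first term of (4.10) is $\lesssim(\ln n)^3a_1V^{-\theta_5}$ on $[1,V_0]$. Together these contribute at most a constant times
$$(\ln n)^4\,V_0^{\theta_4-1+(1/r-\theta_5)_+}.$$
Since $\theta_4<\min(1/r,\theta_5)$, this is $o(V_0^{1/r-1})=o(\rho_n)$. □

The next theorem shows that none of these rates can be improved.

**Theorem 2 (Lower bound).** *Consider the problem of Definition 2.2, with arbitrary mixing-weights.*

*(i) In Zones 1 and 2, and in Zones 3–6 when $s_\star<s^\star$, there is a constant $c>0$ such that*
$$\lim_{n\to\infty}\inf_\Delta\mathcal R_n(\Delta,c,\ln\ln n)=1.$$

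*(ii) In every zone, even when $s_\star=s^\star$, for each $\gamma\in(0,1)$ there is a constant $c>0$ such that*
$$\liminf_{n\to\infty}\inf_\Delta\mathcal R_n(\Delta,c,1)\ge1-\gamma.$$

**Remark 4.1.** Averaging over levels is the method of Spokoiny [17], also used in [10] and [2]. In Zones 6–8 we hide light cubes among heavy ones, an idea from discrete closeness testing [3, 5, 7]. Here the construction must also respect the bound on the densities and work at many levels at once.

*Proof.* We take all $p_l$ equal and all $q_l$ equal, so that both samples are i.i.d. Let $\tau=\ln\ln n$ in (i) and $\tau=1$ in (ii). Let $\varepsilon>0$ be a small constant; the implied constants do not depend on it. Put $R_0=\min(R,R^2)$. Every density bounded by $R_0$ belongs to $\mathcal D(R)$.

*Perturbations.* Let $\Psi$ be an integer translate of $\psi^{\otimes d}$ supported in $[0,2^\ell)^d$, for a fixed integer $\ell\ge0$. Given $s$, put $j=\lfloor d^{-1}\log_2D_0\rfloor$. A *cell* is a cube $Q=2^{\ell-j}(k+[0,1)^d)$ with $k\in\mathbb Z^d$. Its volume $v$ satisfies $1/D_0\le v\lesssim1/D_0$.

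Put $\psi_Q=\Psi(2^j\cdot-2^\ell k)/\|\Psi\|_\infty$. This is a multiple of a level-$j$ wavelet, with $|\psi_Q|\le\mathbf 1_Q$ and $\int\psi_Q=0$. Let $h$ be a sum of terms $\pm a\psi_Q$ over $\asymp D_0V_0$ distinct cells, with $a\asymp\varepsilon a_0$. By (4.1),
$$\sup_i2^{is}\|h-E_ih\|_\pi=2^{js}\|h\|_\pi\lesssim\varepsilon,\qquad\|h\|_r\asymp\varepsilon\rho_n.\tag{4.12}$$
So, for small $\varepsilon$, such a difference is admissible under the alternative with $c\asymp\varepsilon$.

*The net.* In case (i), Zones 3–6, let $\mathcal S_n$ consist of $\lceil\sqrt{\ln n}\,\rceil$ equally spaced points from $s_\star$ to $s^\star$. By the table, the values of $D_0$ at two distinct points differ by a factor at least $e^{c'\sqrt{\ln n}}$, with $c'>0$. In all other cases let $\mathcal S_n=\{s_\star\}$.

We shall construct likelihood ratios $\mathcal L_s$, with respect to a reference law independent of $s$, such that uniformly on $\mathcal S_n$
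$$\mathbb E\mathcal L_s^2\le e^{C\varepsilon^4\tau+o(1)},\qquad\mathbb E\mathcal L_s\mathcal L_{s'}\le1+o(1)\quad(s\ne s').\tag{4.13}$$
In Zones 1 and 2 we shall have $\mathbb E\mathcal L_s^2\to1$. The average $\bar{\mathcal L}$ over $\mathcal S_n$ then satisfies
$$\mathbb E(\bar{\mathcal L}-1)^2\le\frac{\max_s\mathbb E\mathcal L_s^2-1}{|\mathcal S_n|}+o(1).\tag{4.14}$$
In case (i) this tends to zero for small $\varepsilon$. In case (ii) its upper limit tends to zero with $\varepsilon$. The total variation distance to the reference law is at most half the square root of (4.14).

*Zones 1–5.* Here $V_0\le1$. Let $F$ be the uniform density on a fixed cube $\Omega=[0,2^{\ell'})^d$, with $\ell'>\ell$ and $|\Omega|\ge2/R_0$. The reference law is the null distribution with both densities equal to $F$.

The number of cells in $\Omega$ is at least $D_0$ and is of order $D_0$. Form $m=\lfloor D_0V_0\rfloor$ disjoint groups of $g\asymp1/V_0$ cells each. Independently in each group, choose a uniform cell $Q_i$ and a fair sign $\zeta_i$. Give the second sample the density $F+h$, where $h=\varepsilon a_0\sum_i\zeta_i\psi_{Q_i}$. This density lies in $\mathcal D(R)$ if $\varepsilon\le1/|\Omega|$.

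For independent draws $h$ and $h'$ at smoothness $s$ and $s'$,
$$\mathbb E\mathcal L_s\mathcal L_{s'}=\mathbb E\big(1+|\Omega|\langle h,h'\rangle\big)^n.$$
This equals 1 for $s\ne s'$, because different levels are orthogonal. For $s=s'$, put $z=n|\Omega|\varepsilon^2a_0^2\|\psi_Q\|_2^2\asymp\varepsilon^2na_0^2/D_0$. Then
$$\mathbb E\mathcal L_s^2\le\mathbb Ee^{n|\Omega|\langle h,h'\rangle}=\Big(1+\frac{\cosh z-1}g\Big)^m\le\exp\big(CD_0V_0^2(\cosh z-1)\big).$$
In Zones 1 and 2, $z\lesssim\varepsilon^2\ln n$ and $D_0V_0^2$ is bounded by a negative power of $n$. So $\mathbb E\mathcal L_s^2\to1$ for small $\varepsilon$. In Zones 3–5, $na_0^2/D_0\le1$. By (4.2), the exponent is then $\lesssim\varepsilon^4n^2a_0^4V_0^2/D_0=\varepsilon^4\tau$.

This proves (4.13). The risk of any test is at least one minus the total variation distance, so the theorem follows in these zones.

*Zones 6–8: the priors.* In these zones the table and (4.2) give
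$$a_0^2V_0=\frac{\sqrt\tau\,D_0}{n\sqrt{n\vee D_0}},\qquad m:=\frac{V_0}v\gtrsim n\vee D_0.\tag{4.15}$$
Take $L$ disjoint dyadic cubes of volume $w$, called *slots*, where $L=L_n$ is as large as we wish. In Zones 7 and 8, where $D_0\le n$, take $w=v$. In Zone 6, where $D_0/n\to\infty$, take $w\in[1/n,2^d/n)$, which does not depend on $s$. In all cases $nw\ge1$, and each slot consists of $J=w/v\asymp(n\vee D_0)/n$ cells.

Let $c_1=R_0/2$ and $\iota\in\{0,1\}$. We define random functions $F$ and $G$, vanishing outside the slots, independently on each slot.

- With probability $n/(c_1L)$ the slot is *heavy*, and $F=G=c_1/(nw)$ on it.
- With probability $m/L$ the slot is *light*. We choose a uniform cell $Q$ in it and a fair sign $\zeta$. We set $F=\varepsilon a_0\mathbf 1_Q$ and $G=\varepsilon a_0(\mathbf 1_Q+\iota\zeta\psi_Q)$ on the slot.
- Otherwise $F=G=0$ on the slot.

With probability $1-O(1/n)$, the numbers of heavy and light slots are between $1/2$ and $3/2$ times their means. On this event $A:=\int F=\int G$ lies in $[1/2,3]$. For small $\varepsilon$, the densities $F/A$ and $G/A$ are then bounded by $R_0$. They satisfy the null hypothesis if $\iota=0$, and the alternative if $\iota=1$, by (4.12).

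Suppose that we observe independent Poisson processes with intensities $4nF$ and $4nG$. On the above event, each has at least $n$ points with probability $1-O(1/n)$. Choosing $n$ points at random from each gives i.i.d. samples from $F/A$ and $G/A$. So any test $\Delta$ yields a test between the two priors whose sum of errors is at most $\mathcal R_n(\Delta,c,\tau)+o(1)$. By the triangle inequality, it suffices to prove (4.13) for both values of $\iota$, with a reference law that does not depend on $\iota$.

*Zones 6–8: the likelihood ratios.* The observations in different slots are i.i.d. In one slot, list the points in random order, each marked by its sample. On configurations of $k$ points, we take densities with respect to the uniform probability on $(\text{slot}\times\{1,2\})^k$.

The mean number of points is $\kappa=8c_1$ in a heavy slot and $\eta=8n\varepsilon a_0v$ in a light slot. For $k\ge1$, the law $\mathsf P_s$ of one slot has density
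$$\frac1L\Big(\xi_k+me^{-\eta}\frac{\eta^k}{k!}\Phi_k\Big),\qquad\xi_k=\frac n{c_1}e^{-\kappa}\frac{\kappa^k}{k!}.$$
Here $\Phi_k$ is the average over $(Q,\zeta)$ of $\varphi^{\otimes k}$, where $\varphi=J(\mathbf 1_Q+\iota\zeta\psi_Q\mathbf 1_{\{\text{mark}=2\}})$. At most one cell contains all $k$ points, so
$$\Phi_1=1,\qquad\int\Phi_k=1,\qquad0\le\Phi_k\le2^kJ^{k-1}.$$

Let $\mathsf R$ have density $L^{-1}(\xi_k+m\eta\mathbf 1_{\{k=1\}})$ for $k\ge1$, with its remaining mass on the empty configuration. It does not depend on $\iota$. In Zone 6 it does not depend on $s$, because $m\eta=8n\varepsilon$ there. The reference law is $\mathsf R^{\otimes L}$. Then
$$\mathbb E\mathcal L_s\mathcal L_{s'}=(1+\chi)^L\le e^{L\chi},\qquad\chi=\int\Big(\frac{d\mathsf P_s}{d\mathsf R}-1\Big)\Big(\frac{d\mathsf P_{s'}}{d\mathsf R}-1\Big)d\mathsf R.$$

Use primes for quantities attached to $s'$, and suppose $J\le J'$. We bound the contribution of each $k$ to $L\chi$.

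- For $k=0$ it is $O(n^2/L)$, which is at most $1/n$ for large $L$.
- For $k=1$ it is at most $m\eta^2m'\eta'^2/\xi_1$.
- For $k\ge2$ it is at most $mm'(2\eta\eta')^kJ^{k-1}/((k!)^2\xi_k)$.

Summing gives
$$L\chi\le\frac1n+\frac{CJ}n\,m\eta^2\,m'\eta'^2\exp(2J\eta\eta'/\kappa).$$
By (4.15), $m\eta^2\asymp\varepsilon^2\sqrt{\tau n/J}$ and $J\eta^2\lesssim\sqrt{\tau/n}$. The same bounds hold with primes, so $J\eta\eta'\to0$. Therefore
$$L\chi\le\frac1n+C\varepsilon^4\tau\sqrt{J/J'}.$$
For $s=s'$ this is the first bound in (4.13). Distinct points occur only in Zone 6, where $J/J'\lesssim e^{-c'\sqrt{\ln n}}$. This gives the second bound and completes the proof. □

## 5 Appendix

We use the following classical results.

- *Tverberg's theorem* [18]. Any family of at least $(k-1)M+1$ points in an affine space of dimension $M-1$ can be split into $k$ groups whose convex hulls have a common point.
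- *The Hanson–Wright inequality* [15]. There is an absolute constant $c>0$ such that, for a vector $\epsilon$ of independent fair signs, a matrix $A$ and $y>0$,
$$\mathbb P\big(|\epsilon^\top A\epsilon-\operatorname{tr}A|\ge y\big)\le2\exp\Big(-c\min\Big(\frac{y^2}{\|A\|_{HS}^2},\frac y{\|A\|_{op}}\Big)\Big).$$
- *The Poisson–Poincaré inequality.* If $S$ is Poisson with mean $\lambda$, then $\operatorname{Var}g(S)\le\lambda\,\mathbb E(g(S+1)-g(S))^2$.

**Lemma 1.** *Suppose that Assumption 1 holds and $n_0\ge1$. There are probability vectors $\bar\omega^{(1)},\dots,\bar\omega^{(M)}$, each lying in the convex hulls of $n_0$ disjoint groups of the $\omega(i)$. The matrix with these rows is invertible, and the entries of its inverse are at most $(2/K)^{M/2}$ in absolute value.*

*Proof.* Suppose the first $u-1$ vectors have been chosen, and let $e$ be a unit vector orthogonal to them. The numbers $\langle\omega(i),e\rangle^2$ lie in $[0,1]$ and have average at least $K$. So at least $Kn/2$ of them are at least $K/2$. After changing the sign of $e$ if necessary, at least $Kn/4\ge n_0M$ indices satisfy $\langle\omega(i),e\rangle\ge\sqrt{K/2}$.

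Apply Tverberg's theorem to these points, and let $\bar\omega^{(u)}$ be the common point. Its distance to the span of the earlier vectors is at least $\sqrt{K/2}$. The determinant is therefore at least $(K/2)^{M/2}$ in absolute value. The cofactors are at most 1 in absolute value, by Hadamard's inequality. □

**Lemma 2.** *There is an integer $j_0\ge0$, depending only on $\phi$ and $d$, with the following property. Let $\|\cdot\|$ be any of the norms $\|\cdot\|_k$ or $\|\cdot\|_{(V)}$. For $h\in\mathbb L_1\cap\mathbb L_\infty$ and $j\ge0$,*
$$\|h\|\le2\|P_{j+j_0}h\|+3\|h-E_jh\|.$$
*Moreover, if $h\in\mathcal B^s_{\pi,\infty}(R)$ and $\sigma>\beta$, then $\|h-E_jh\|_\infty\lesssim2^{jd(\beta-\sigma)}$.*

*Proof.* Put $\Phi=\phi^{\otimes d}$ and $\tilde\Phi=\Phi-P_{j_0}\Phi$. The operator $(I-P_{j+j_0})E_j$ has kernel
$$2^{jd}\sum_k\tilde\Phi(2^jx-k)\Phi(2^jy-k).$$
The support of $\tilde\Phi$ stays in a fixed compact set, and $\|\tilde\Phi\|_\infty\to0$ as $j_0\to\infty$. So for large $j_0$ this operator has norm at most $1/2$ on $\mathbb L_1$ and on $\mathbb L_\infty$.

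The same bound holds on $\mathbb L_k$ by interpolation. It holds for $\|\cdot\|_{(V)}$ because
$$\|h\|_{(V)}=\inf\{\|h_1\|_1/V+\|h_2\|_\infty:\ h=h_1+h_2\}.$$
For the same reasons $P_{j+j_0}$ is a contraction in all these norms. Thus
$$\|E_jh\|\le2\|P_{j+j_0}E_jh\|\le2\|P_{j+j_0}h\|+2\|h-E_jh\|,$$
which gives the first claim.

For the second, Hölder's inequality gives
$$\|E_{i+1}h-E_ih\|_\infty=\|E_{i+1}(h-E_ih)\|_\infty\lesssim2^{id\beta}\|h-E_ih\|_\pi\lesssim2^{id(\beta-\sigma)}.$$
Sum over $i\ge j$. □

The next two lemmas concern the Poisson model, with the notation of the proof of Proposition 4.2. Put
$$\hat W=\sum_Q\frac{S_Q(S_Q-1)}{(S_Q\vee B)^2},\qquad\hat W'=\sum_Qe_B(S_Q),\qquad W=\mathbb E\hat W,\qquad W'=\mathbb E\hat W'.$$

**Lemma 3.** *For all $j$ and $B$,*
$$\mathbb ET_{j,B}\ge\frac13\sum_Q\frac{\delta_Q^2}{\lambda_Q+B},\qquad W\le\frac{2N}B\min\Big(1,\frac\mu B\Big),$$
$$\operatorname{Var}T_{j,B}\le2W+8\,\mathbb ET_{j,B},\qquad\operatorname{Var}T'_{j,B}\le2W'+8\,\mathbb ET'_{j,B}.$$
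*If $4\mu\le B\le4\mu^2$, then also*
$$\mathbb ET'_{j,B}\ge\tfrac12\operatorname{Card}\{Q:\delta_Q^2\ge4B\},\qquad W'\le\frac{8N}\mu e^{-B/(4\mu)}.$$

*Proof.* The cubes are independent, so we treat one cube with $\lambda_Q>0$ and drop the index. Given $S$, the signs are independent with mean $\vartheta=\delta/\lambda$.

Put $g(S)=S(S-1)/(S\vee B)$. The summand of $T_{j,B}$ has conditional mean $\vartheta^2g(S)$. By Jensen's inequality,
$$\mathbb Eg(S)=\lambda^2\,\mathbb E\frac1{(S+2)\vee B}\ge\frac{\lambda^2}{\lambda+2+B}.$$
This gives the bound on the mean. The bound on $W$ holds because each summand of $\hat W$ is at most $\min(S/B,S(S-1)/B^2)$.

Next,
$$\operatorname{Var}(U^2\mid S)=2S(S-1)(1-\vartheta^4)+4S(S-1)(S-2)(\vartheta^2-\vartheta^4).$$
So the expected conditional variances add up to at most $2W+4\mathbb ET_{j,B}$. Moreover,
$$0\le g(S+1)-g(S)\le\frac{2S}{(S+1)\vee B}\le2.$$
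The Poisson–Poincaré inequality gives $\operatorname{Var}g(S)\le4\lambda\,\mathbb E[S/((S+1)\vee B)]=4\mathbb Eg(S)$. So the variances of the conditional means add up to at most $4\mathbb ET_{j,B}$.

We turn to $T'_{j,B}$. Given $S$, the likelihood ratio of $|U|$ with respect to fair signs is proportional to $\cosh(|U|\operatorname{artanh}\vartheta)$, which is nondecreasing in $|U|$. Hence $\mathbb P(U^2\ge B\mid S)\ge e_B(S)$; the case $|\vartheta|=1$ follows by continuity. Each summand thus has nonnegative mean. Its square is at most $\mathbf 1_{\{U^2\ge B\}}+e_B(S)$, so $\operatorname{Var}T'_{j,B}\le2W'+\mathbb ET'_{j,B}$.

Now suppose $4\mu\le B\le4\mu^2$, and let $U^0$ be a sum of $S$ fair signs. The variables $U$ and $U^0$ have means $\delta$ and $0$, and both have variance $\lambda\le B/4$. If $\delta^2\ge4B$, Chebyshev's inequality gives $\mathbb P(U^2\ge B)\ge3/4$ and $\mathbb Ee_B(S)\le1/4$. This proves the bound on $\mathbb ET'_{j,B}$.

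Finally, take $y=\sqrt B/(2\mu)\le1$. By Markov's inequality,
$$\mathbb Ee_B(S)\le\frac{\mathbb E\cosh(yU^0)-1}{\cosh(y\sqrt B)-1}=\frac{e^{\lambda(\cosh y-1)}-1}{\cosh(B/(2\mu))-1}\le\frac{4\lambda}\mu e^{-B/(4\mu)}.$$
The last step uses convexity in $\lambda\in[0,\mu]$, the bound $\cosh y-1\le y^2$, and $\cosh x-1\ge e^x/4$ for $x\ge2$. Sum over the cubes. □

**Lemma 4.** *There is an absolute constant $C$ such that, for $y\ge1$,*
$$\mathbb ET_{j,B}\ge C(\sqrt{yW}+y)\quad\Longrightarrow\quad\mathbb P\big(\hat p(T_{j,B})>e^{-y}\big)\le\frac1{2y}.$$
*The same holds for $T'_{j,B}$, with $W'$ in place of $W$.*

*Proof.* Fix the locations and use fair signs $\epsilon$. Then $T_{j,B}=\epsilon^\top A\epsilon$, where $A$ has zero diagonal, $\|A\|_{op}\le1$ and $\|A\|_{HS}^2=\hat W$. By the Hanson–Wright inequality, $\hat p(T_{j,B})\le e^{-y}$ whenever $T_{j,B}\ge C_0((y\hat W)^{1/2}+y)$, for an absolute constant $C_0$. Bernstein's inequality gives the same statement for $T'_{j,B}$ and $\hat W'$. The rest of the proof is identical for the two statistics.

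The variable $\hat W$ is a sum of independent variables with values in $[0,1]$. Hence $\mathbb Ee^{\hat W}\le e^{2W}$ and $\mathbb P(\hat W>2W+y)\le e^{-y}$. For large $C$, the above threshold is at most $\frac12\mathbb ET_{j,B}$ outside this event. By Lemma 3 and Chebyshev's inequality, the probability to be bounded is at most
$$e^{-y}+\frac{8W+32\,\mathbb ET_{j,B}}{(\mathbb ET_{j,B})^2}\le\frac1y\Big(\frac1e+\frac8{C^2}+\frac{32}C\Big)\le\frac1{2y}.\qquad\square$$

**Lemma 5.** *Give independent fair signs to any $S\ge1$ fixed points of $\mathbb R^d$. There is an absolute constant $C$ such that*
$$\mathbb E\max_{j\ge0}|T_{j,1}|^4\le CS^2.$$
*Consequently $\hat p(T^\star)\le CS^2/(T^\star)^4$ whenever $T^\star>0$.*

*Proof.* Let $\Pi_j$ be the orthogonal projection of $\mathbb R^S$ on the vectors that are constant on the points of each cube of $\mathcal Q_j$. Then $T_{j,1}=\epsilon^\top\Pi_j\epsilon-\operatorname{tr}\Pi_j$.

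The ranges of the $\Pi_j$ are nested. So there is an orthonormal basis $b_1,\dots,b_S$ such that every $T_{j,1}$ is a partial sum of the sequence $X_i=\langle\epsilon,b_i\rangle^2-1$. A sum of $k$ consecutive terms $X_i$ is the centered quadratic form of a projection of rank $k$. By the Hanson–Wright inequality, its fourth moment is at most $C_1k^2$.

We conclude by the usual dyadic chaining. Each partial sum is a sum over dyadic blocks of indices, with at most one block of each length. There are at most $S2^{-l}$ blocks of length $2^l$. Minkowski's inequality gives
$$\Big(\mathbb E\max_j|T_{j,1}|^4\Big)^{1/4}\le\sum_{l\ge0:\,2^l\le S}\big(S2^{-l}\,C_14^l\big)^{1/4}\le C_2\sqrt S.$$
The bound on $\hat p(T^\star)$ follows from Markov's inequality. □

## References

[1] Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.*, **30**, 448–471.

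[2] Autin, F., and Pouet, C. (2012). Adaptive test on components of densities mixture. *Math. Methods Statist.*, **21**.

[3] Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.D., and White, P. (2013). Testing closeness of discrete distributions. *J. ACM*, **60**. arXiv:1009.5397.

[4] Butucea, C., and Tribouley, K. (2006). Nonparametric homogeneity tests. *J. Statist. Plann. Inference*, **136**, 597–639.

[5] Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proc. SODA*. arXiv:1308.3946.

[6] Chhor, J., and Carpentier, A. (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.

[7] Diakonikolas, I., and Kane, D.M. (2016). A new approach for testing properties of discrete distributions. *Proc. FOCS*. arXiv:1601.05557.

[8] Fromont, M., Laurent, B., and Reynaud-Bouret, P. (2013). The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. *Ann. Statist.*, **41**, 1431–1461.

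[9] Goldenshluger, A., and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, **159**, 479–543.

[10] Ingster, Y. (2000). Adaptive chi-square tests. *J. Math. Sci.*, **99**, 1110–1119.

[11] Ingster, Y., and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[12] Kim, I. (2026). Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.

[13] Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.*, **50**, 225–251.

[14] Lepski, O.V., and Spokoiny, V.G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli*, **5**, 333–358.

[15] Rudelson, M., and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

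[16] Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., and Gretton, A. (2023). MMD aggregated two-sample test. *J. Mach. Learn. Res.*, **24**, no. 194.

[17] Spokoiny, V.G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, **24**, 2477–2498.

[18] Tverberg, H. (1966). A generalization of Radon's theorem. *J. London Math. Soc.*, **41**, 123–128.
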